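# Full Weak-to-Strong Generalization: Reverse KL Can Be Debiased, Forward KL Cannot

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak-to-strong generalization asks how much of a strong model's ability can be elicited by a weaker supervisor. General guarantees promise only a partial gain, and for standard training rules in regression the student's error is at least quadratic in the teacher's. We show that a teacher trained by cross-entropy typically determines the ground truth completely, and that reverse KL is the loss that extracts it. First, reverse cross-entropy is essentially the only loss that some regularizer makes unbiased. Forward KL admits no such regularizer. The regularizer is unique: it replaces the Shannon entropy in reverse KL by the entropy as measured by the weak model. Second, for any input distribution and any realizable student class of VC or parameter dimension $d$, the debiased loss recovers the ground truth exactly from almost every teacher with $d+1$ analytic neurons, whatever that teacher's accuracy. In general no method succeeds with $d$ neurons, and plain forward and reverse KL fail for almost every teacher of every width. Third, we give finite-sample guarantees, and a polynomial-time algorithm for sparse linear heads that turns a teacher at chance level into a nearly Bayes-optimal student.

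## 1 Introduction

Future AI systems may have to be trained by supervisors who are less capable than they are. Burns et al. (2023) proposed to study this through Weak-to-Strong Generalization (W2SG). A weak model is fitted to the ground truth, and a strong model is then fitted to the weak model's predictions. The student usually beats its teacher, but it falls short of the *strong ceiling* that it would reach with true labels.

Theory gives the same picture. Yao et al. (2025a) advocate reverse KL in place of forward KL, and prove that over a convex class the student gains at least its disagreement with the teacher. This leaves open whether reverse KL has an advantage that forward KL provably lacks. It also leaves the student with whatever part of the teacher's error it can represent. Medvedev et al. (2025) show that a broad family of regression students cannot turn a barely informative teacher into an accurate model. We therefore ask: *Can a student recover the ground truth in full from a systematically wrong teacher, and which loss should it use?*

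Our answer starts from an example. Suppose the teacher sees only a shortcut that agrees with the truth 60% of the time, so it predicts the shortcut's answer with confidence about $0.6$. Suppose the student can express either the shortcut or the truth. Imitation selects the shortcut. Yet if the shortcut were the truth, training would have made the teacher almost certain. The number $0.6$ thus rules the shortcut out.

Imitation is biased toward hypotheses that the weak model finds easy. We remove this bias by subtracting, from the reverse cross-entropy, the best loss that the weak model can attain on the student's own predictions. This needs the weak model's representation and unlabeled data, but no true labels. We prove four results.

1. **The direction of KL is forced** (Theorem 1). Among all smooth losses and all regularizers, this is the only nontrivial objective that the ground truth always minimizes.
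2. **Recovery is complete, with a sharp threshold** (Theorems 2 and 3). For a student class of dimension $d$, almost every teacher with $d+1$ neurons suffices. We assume nothing about convexity, the teacher's accuracy or the pattern of its mistakes.
3. **Recovery is stable** (Theorem 4). It tolerates finite samples, inexact optimization and misspecification.
4. **Recovery can be efficient** (Theorem 5). An $s$-sparse head on $p$ features is learned in polynomial time from a teacher with $O(s\log p)$ neurons, whose accuracy may tend to $1/2$.

## 2 Related Work

**Weak-to-strong generalization.** Charikar et al. (2024) bound the student's gain from below by its misfit to the teacher, for squared loss and convex classes. Yao et al. (2025a) and Mulgund and Pabbaraju (2025) extend this to classification. Xu et al. (2026) replace convexity by an explicit residual term. Other guarantees rely on expansion of the data (Lang et al., 2024) or on specific high-dimensional models (Wu and Sahai, 2025; Dong et al., 2025; Wu et al., 2026). In some of these models the student's error vanishes asymptotically. Medvedev et al. (2025) prove the quadratic limit mentioned above, and Oliveira and Paquette (2026) show that ReLU random features attain it under a universality assumption. In all these works the student imitates the teacher.

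**Forward KL and reverse KL.** Reverse losses often perform better in W2SG experiments (Yao et al., 2025a,b; Xu et al., 2026). Proposed explanations include mode seeking and insensitivity to the teacher's uncertainty. Regularizers such as the confidence loss of Burns et al. (2023) also help. Theorem 1 separates the two directions in a way that no regularizer can undo.

**Inverting a fitted model.** Seeking the distribution under which a given fitted model is optimal is an established idea. It underlies indirect inference (Gouriéroux et al., 1993) and inverse distillation of diffusion models (Gushchin et al., 2025; Li et al., 2026), whose objective has the same form as ours. The term we subtract is a regularized version of the conditional $\mathcal V$-entropy of Xu et al. (2020). Our contribution is the theory of this objective for a weak teacher. Appendix A gives a detailed comparison.

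## 3 Preliminaries

### 3.1 Classification

Let $\mathcal P$ be a distribution on a bounded set $\mathcal X\subset\mathbb R^p$. We represent a distribution on $k$ classes by its first $k-1$ coordinates. This is a point of $\Delta=\{q\in\mathbb R^{k-1}:q\ge0,\ \sum_iq_i\le1\}$, whose interior we denote by $\Delta^\circ$.

Let $\Lambda(z)=\log(1+\sum_ie^{z_i})$. The softmax $S=\nabla\Lambda$ is a diffeomorphism onto $\Delta^\circ$, and $0\prec\nabla^2\Lambda\preceq I$. For $k=2$ it is the sigmoid $\sigma$. The cross-entropy is
$$\mathrm{ce}(q,S(z))=\Lambda(z)-\langle q,z\rangle .$$

A model is a measurable map $F:\mathcal X\to\Delta$. We write
$$\mathrm{CE}(F,G)=\mathbb E\,\mathrm{ce}(F(x),G(x)),\qquad \mathrm{KL}(F,G)=\mathrm{CE}(F,G)-H(F),$$
where $H(F)=\inf_G\mathrm{CE}(F,G)$ is the expected Shannon entropy. A loss is **forward** if the teacher is its first argument, and **reverse** if the teacher is its second. Unmarked norms are Euclidean or Frobenius, and $\|g\|_{L^1}=\mathbb E\|g(x)\|$. We identify models that agree almost surely. The letter $C$ denotes absolute constants.

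### 3.2 Weak-to-Strong Generalization

The weak model has a representation $h_w:\mathcal X\to\mathbb R^m$, assumed bounded, and a linear head $A\in\mathbb R^{(k-1)\times m}$. The head is trained by cross-entropy with weight decay $\lambda\in(0,1]$. When the labels follow $F$, its objective and trained head are
$$J(F,A)=\mathrm{CE}(F,S(Ah_w))+\tfrac\lambda2\|A\|^2,\qquad A(F)=\arg\min_AJ(F,A).$$
The ground truth is $F^\star$. The **teacher** is $F_w=S(A_wh_w)$ with $A_w=A(F^\star)$.

A **neural teacher of width $m$** has an activation $a$, weights $W=(\omega_1,\dots,\omega_m)\in(\mathbb R^{p+1})^m$, and representation
$$h_w=m^{-1/2}(\phi_{\omega_1},\dots,\phi_{\omega_m}),\qquad \phi_\omega(x)=a(\langle\omega,(x,1)\rangle).$$
We call the teacher **analytic** if $a$ is real-analytic and not a polynomial. Examples are tanh, GELU and SiLU.

The student chooses a model from a class $\mathcal F$. It has the teacher, $h_w$ and unlabeled inputs. We write $\dim\mathcal F$ for the Hausdorff dimension of $\mathcal F$ in $L^1(\mathcal P)$. We have $\dim\mathcal F\le d$ if $\mathcal F$ is a countable union of locally Lipschitz $d$-parameter families. This covers networks with $d$ trainable parameters, and $d$-sparse heads on any number of features. We also have $\dim\mathcal F\le d$ under the following condition, where $d\ge1$ and $C_0\ge e$:
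$$\text{for every distribution } Q \text{ and } \epsilon\in(0,1],\quad \mathcal F \text{ has an } \epsilon\text{-net in } L^1(Q)\text{ of size at most }(C_0/\epsilon)^d. \tag{1}$$
Every binary class of VC dimension $d$ satisfies (1), since it has nets of size $e(d+1)(2e/\epsilon)^d$ (Haussler, 1995).

## 4 Theoretical Analysis: Debiasing Reverse KL in W2SG

Section 4.1 identifies the only unbiased objective. Section 4.2 shows that it recovers the ground truth. Sections 4.3 and 4.4 treat samples and computation.

### 4.1 Which Losses Can Be Debiased?

Shannon entropy is the loss of the best unrestricted predictor of the student's labels. We replace it by the loss of the best weak predictor.

**Definition 1 (Debiased reverse KL).** The *weak entropy* of $F$ is $H_w(F)=\min_AJ(F,A)$. The *debiased reverse KL* is
$$R(F)=J(F,A_w)-H_w(F)=\mathrm{CE}(F,F_w)-H_w(F)+\tfrac\lambda2\|A_w\|^2 .$$

The last term does not depend on $F$. Let $\mu(F)=\mathbb E[F(x)h_w(x)^\top]$.

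**Proposition 1 (Proved in Appendix B.1).** *$R$ is convex and nonnegative, and*
$$R(F)=0\iff A(F)=A_w\iff\mu(F)=\mu(F^\star).$$

So the zeros of $R$ are exactly the hypotheses that would have produced the observed teacher, and the ground truth is one of them. We now ask which other losses can be regularized so that the ground truth is optimal.

**Definition 2.** A $C^2$ loss $\ell:\Delta^\circ\times\Delta^\circ\to\mathbb R$ is *debiasable* if the following holds. For every finite $\mathcal X$, every fully supported $\mathcal P$ and every $h_w$, there is a real-valued function $\Omega$ such that each ground truth $F^\star:\mathcal X\to\Delta^\circ$, with its own teacher $F_w$, minimizes
$$\mathbb E\,\ell(F(x),F_w(x))+\Omega(F)\qquad\text{over all }F:\mathcal X\to\Delta^\circ. \tag{2}$$

The regularizer $\Omega$ is arbitrary. It may couple different inputs, and it may depend on $\mathcal P$, $h_w$ and $\lambda$. Minimizing over all $F$ means that one objective is valid for every student class that contains the truth.

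**Theorem 1 (Proved in Appendix B.2).** *A loss is debiasable if and only if*
$$\ell(q,w)=c\cdot\mathrm{ce}(q,w)+u(q)+v(w)$$
*for some $c\ge0$ and functions $u,v$. In that case $\Omega$ is unique up to an additive constant, and (2) equals $c\,R(F)$ plus a term independent of $F$. In particular, reverse KL and reverse CE are debiasable, while forward KL and forward CE are not.*

When $c=0$ the objective is constant. Hence $R$ is the only useful unbiased objective of the form (2).

### 4.2 Full Recovery and Its Threshold

The ground truth minimizes $R$. Our main result says that it is typically the only minimizer.

**Theorem 2 (Proved in Appendix B.3).** *Let $\mathcal P$ be arbitrary and let $F^\star\in\mathcal F$. Consider an analytic teacher of width $m>\dim\mathcal F$. For Lebesgue-almost every $W$, and every $\lambda$,*
$$\arg\min_{F\in\mathcal F}R(F)=\{F^\star\}.$$
*If (1) holds and $m>2d$, then almost every $W$ has this property for all $F^\star\in\mathcal F$ simultaneously.*

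The student therefore reaches the strong ceiling in accuracy and in every other metric. The required width depends on neither the input dimension nor how well the teacher approximates the truth. Corollary 2 below exhibits teachers that are arbitrarily close to chance.

**Remark.** The theorem has several further consequences.

- *Trained representations.* The weights $W$ may be pre-trained, or tuned on the ground truth, as long as their law has a density. An arbitrarily small Gaussian perturbation before the head is fitted ensures this.
- *Students that can copy the teacher.* Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be nested classes, such as networks of growing size. Their union may contain $F_w$. Let the student output a zero of $R$ from the first class that has one. It outputs $F^\star$ for almost every $W$ whenever $F^\star\in\mathcal F_j$ and $m>\dim\mathcal F_j$.
- *Regression.* For a least-squares teacher, $J(F,A)=\mathbb E(F-Ah_w)^2$. Then $R(F)$ is the squared norm of the projection of $F-F^\star$ onto the weak features, and the same proof gives zero student error. This student lies outside the family for which Medvedev et al. (2025) prove their quadratic limit. That limit is thus a property of the training rule.

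The next result shows that the threshold is sharp and that debiasing is needed. It concerns last-layer fine-tuning.

**Theorem 3 (Proved in Appendix B.4).** *Let $k=2$. Let $h_s:\mathcal X\to\mathbb R^d$ be bounded, with coordinates linearly independent in $L^1(\mathcal P)$. Put $F_\theta=\sigma(\langle\theta,h_s\rangle)$ for $\theta\in\mathbb R^d$.*

*(a) For every $h_w$ with $m<d$ and almost every $\theta^\star$, a continuum of models $F_\theta$ produce the same teacher as $F_{\theta^\star}$.*

*(b) If $L^1(\mathcal P)$ has linear dimension greater than $d$, there is a class parametrized by a $d$-dimensional sphere such that, for every $h_w$ with $m=d$, almost every member produces the same teacher as another member.*

*(c) Let $F^\star=F_{\theta^\star}$ with $\theta^\star\ne0$. Let the teacher be analytic, with an activation that has a zero. For every $m$, every $\lambda$ and almost every $W$, the point $\theta^\star$ is not stationary for any of forward KL, forward CE, reverse KL and reverse CE.*

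With exact soft labels, the student does not even need to be given $h_w$.

**Corollary 1 (Proved in Appendix B.5).** *In Theorem 2, let $k=2$, $a=\tanh$ and $F^\star\not\equiv1/2$, and let $\mathcal P$ have a density. Suppose the student knows only $\mathcal P$, $\mathcal F$, $m$ and $\lambda$. For almost every $W$, the teacher's predictions on $m(p+2)+1$ independent inputs almost surely determine $F^\star$.*

### 4.3 Finite Samples

Now the teacher is trained on $N$ independent examples with labels drawn from $F^\star$. We only require that its head $\hat A$ has empirical gradient of norm at most $N^{-1/2}$.

The student draws $n$ fresh unlabeled inputs. Let $\hat{\mathbb E}$ be the average over them, and define $\widehat{\mathrm{CE}}$ and $\hat J$ accordingly. The student outputs any $\hat F\in\mathcal F$ that minimizes
$$\hat R(F)=\hat J(F,\hat A)-\min_A\hat J(F,A)$$
to within $1/N$. The weights $W$ and the two samples are independent.

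Given a distribution $\pi$ of neurons and $\beta\in(0,1)$, define the *edge* of a function $g$ by
$$\mathrm{edge}_\beta(g)=\max\Big\{\gamma\ge0:\ \Pr_{\omega\sim\pi}\big(\|\mathbb E[g\,\phi_\omega]\|\ge\gamma\big)\ge\beta\Big\}.$$
It measures how well a fresh random neuron detects $g$.

**Theorem 4 (Proved in Appendix B.6).** *Assume (1) and $n\ge Nd\log(C_0n)$.*

*(a) Let $|a|\le1$, and draw the neurons independently from any $\pi$. Let $\eta=\inf_{F\in\mathcal F}\|F-F^\star\|_{L^1}$. If $m\ge\frac8\beta\big(d\log(C_0N)+\log\frac2\delta\big)$, then with probability at least $1-\delta$,*
$$\mathrm{edge}_\beta(\hat F-F^\star)\le\frac{C}{\sqrt{\beta\lambda^{3}}}\left(\sqrt{\frac{\log(2/\delta)}N}+\eta\right).$$

*(b) If $F^\star\in\mathcal F$ and the teacher is analytic with $m>d$, then for almost every $W$ we have $\|\hat F-F^\star\|_{L^1}\to0$ in probability as $N\to\infty$.*

*(c) In (b), suppose $\mathcal F=\{S(\theta h_s):\theta\in\Theta\}$, where $\Theta$ is a compact set of matrices with $d$ entries and $h_s$ is bounded with linearly independent coordinates. Then $\mathrm{KL}(F^\star,\hat F)=O_P(1/N)$ for almost every $W$.*

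To interpret (a), fix $\lambda,\beta,\delta$ and let $\eta=0$. Suppose every hypothesis at distance $\epsilon$ or more from the truth has an error with edge at least $\gamma$. Then $N=O(\gamma^{-2})$ examples and $m=O(d\log(C_0/\gamma))$ neurons give error below $\epsilon$. The width depends only logarithmically on how weak the neurons are. Part (c) shows that a teacher of fixed width $d+1$ already supports the parametric rate in $N$.

### 4.4 A Polynomial-Time Student

Although $R$ is convex in $F$, it need not be convex in the parameters. We give an efficient algorithm for sparse linear heads, where the teacher is a narrow random layer on top of the student's features.

**Setting.** Let $k=2$ and $\|x\|=\sqrt p$, as after layer normalization. Let $F_\theta=\sigma(\langle\theta,x\rangle)$. The truth is $F_{\theta^\star}$, where $\theta^\star$ has at most $s$ nonzero entries and $\|\theta^\star\|\le B$ for some $B\ge1$. The distribution is arbitrary subject to
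$$\mathbb E[xx^\top]\preceq\Gamma I,\qquad \mathbb E[\sigma'(\langle\theta,x\rangle)xx^\top]\succeq\kappa I\quad\text{for all }\|\theta\|\le B. \tag{3}$$
The teacher has bias-free neurons $a(\langle\omega_j,x\rangle)$ with independent $\omega_j\sim\mathcal N(0,I/p)$. The activation is odd, 1-Lipschitz and bounded by 1. It satisfies $c_a=\mathbb E[Za(Z)]>0$ for $Z\sim\mathcal N(0,1)$. For instance, $a=\tanh$ qualifies.

**Algorithm.** View heads as column vectors, and define
$$D(F)=\nabla_A\hat J(F,\hat A),\qquad M=\frac{p}{c_a\sqrt m}\,[\omega_1\ \cdots\ \omega_m].$$
The vector $D(F)$ is the gradient that the student's labels induce on the teacher's head. It vanishes exactly when $\hat R(F)=0$.

Fix $\epsilon\in(0,1)$. Set $\theta_0=0$ and $T=\lceil\log_2(B/\epsilon)\rceil$. For $t=0,\dots,T-1$, let $\rho_t=2^{-t}B$ and $\tau_t=\kappa\rho_t/(32\sqrt s)$, and do the following.

1. Find a feasible point within distance $\rho_t/16$ of the solution of the convex program
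$$\min_{\|\theta\|\le B}\ \widehat{\mathrm{CE}}(F_{\theta_t},F_\theta)-\langle MD(F_{\theta_t}),\theta\rangle+\tau_t\|\theta\|_1. \tag{4}$$
2. Obtain $\theta_{t+1}$ by keeping the $s$ entries of that point that are largest in magnitude.

**Theorem 5 (Proved in Appendix B.7).** *Suppose that*
$$m\ge C\Big(\frac{\Gamma}{c_a\kappa}\Big)^2\Big(s\log\frac{pB}{c_a\kappa}+\log\frac2\delta\Big),\qquad N\ge\frac{Cp\log(2/\delta)}{(\lambda c_a\kappa\epsilon)^2},$$
*and $n\ge\max\{N,\ C(p/\kappa)^2(p\log(pB/\kappa)+\log(2/\delta))\}$. Then $\|\theta_T-\theta^\star\|\le\epsilon$ with probability at least $1-\delta$.*

The width does not depend on $\epsilon$. The squared error scales as $p/N$, like that of an ordinary linear probe trained directly on the $N$ true labels.

**Corollary 2 (Proved in Appendix B.8).** *Let $x$ be uniform on the sphere of radius $\sqrt p$. Then (3) holds with $\Gamma=1$ and $\kappa=\sigma'(4B)/2$. The teacher's expected accuracy is at most $\frac12+\frac B4\sqrt{m/p}$. On the event of Theorem 5, the student's accuracy is within $\epsilon/2$ of the Bayes accuracy.*

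For fixed $s$, $B$ and $\delta$ we may take $m=O(\log p)$. As $p\to\infty$, the teacher tends to chance level while the student stays nearly optimal.

## 5 Conclusion

A teacher's accuracy does not limit what a student can learn from it. Each of its neurons records a measurement of the ground truth, and $d+1$ generic neurons determine a hypothesis in a class of dimension $d$. Reverse KL with the weak entropy decodes these measurements, and it is the only regularized imitation objective that is always unbiased.

## Limitations

The teacher's head must nearly minimize cross-entropy on the student's input distribution. We do not claim that human supervisors satisfy this. The finite-sample results need access to the weak representation, and Corollary 1 removes that need only in exact arithmetic. Near the threshold $m=d+1$, the constant in Theorem 4(c) can be very large. Polynomial running time is proved only in the setting of Section 4.4, where the rate $p/N$ is slower than that of sparse regression on true labels. We report no experiments.

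# Appendix

## A Discussion of Closest Work

**Removing teacher bias.** Yamamoto and Wainwright (2026) remove the bias of a teacher by repeatedly refitting it to the student's residuals. They obtain minimax rates for kernel models. Their residuals are computed from true labels in every round, which W2SG does not allow. Our iteration (4) resembles their proximal scheme, but uses only the one trained teacher.

**Inverse distillation.** Gushchin et al. (2025) and Li et al. (2026) subtract the loss of an auxiliary model fitted to the student, as in Definition 1. Their aim is to obtain a fast generator from an accurate teacher. We ask when such an objective identifies a truth that the teacher cannot represent.

**Proof techniques.** The envelope argument in Theorem 1 is familiar from mechanism design (Holmström, 1979). Lemma 1 below is a witness theorem in the line of Sontag (2002) and Amir et al. (2023). The latter also prove injectivity of neural moments on finitely supported measures. Those results need an analytic or subanalytic parametrization, which a general VC class does not have. Lemma 1 needs only a bound on Hausdorff dimension. Its covering argument follows probabilistic embedding theorems for linear maps (Barański et al., 2020), with an added stratification that handles degenerate zeros. The sparse estimates in Theorem 5 use standard compressed sensing arguments (Candès et al., 2006).

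## B Main Proof

### B.1 Proof of Proposition 1

We have $J(F,A)=\Psi(A)-\langle\mu(F),A\rangle$, where $\Psi(A)=\mathbb E\Lambda(Ah_w)+\frac\lambda2\|A\|^2$ is strongly convex. So $A(F)$ is the unique solution of $\nabla\Psi(A)=\mu(F)$, that is, of
$$\mathbb E\big[(F-S(Ah_w))h_w^\top\big]=\lambda A. \tag{5}$$
This gives $A(F)=A_w\iff\mu(F)=\mu(F^\star)$.

Next, $R(F)=\sup_A[J(F,A_w)-J(F,A)]$ is a supremum of affine functions of $F$, one of which is zero. Hence $R$ is convex and nonnegative. It vanishes exactly when $A_w$ minimizes $J(F,\cdot)$. ∎

### B.2 Proof of Theorem 1

**Proof sketch.** Optimality of every truth determines the gradient of $\Omega$. Symmetry of the Hessian of $\Omega$ then constrains the mixed derivative of $\ell$. Two inputs and one weak feature suffice to determine that derivative.

**Sufficiency.** If $\ell$ has the stated form, take $\Omega(F)=-cH_w(F)-\mathbb E\,u(F(x))$ and apply Proposition 1.

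**Step 1: the gradient of $\Omega$.** Suppose $\ell$ is debiasable. Put $\tilde\ell(q,z)=\ell(q,S(z))$ and $L(F,A)=\mathbb E\,\tilde\ell(F(x),Ah_w(x))$. By (5) and the implicit function theorem, $A(F)$ is smooth in $F$. Apply Definition 2 once with truth $F$ and once with truth $F'$:
$$L(F,A(F))-L(F',A(F))\le\Omega(F')-\Omega(F)\le L(F,A(F'))-L(F',A(F')).$$
As $F'\to F$, both outer expressions equal $-\langle\nabla_1L(F,A(F)),F'-F\rangle+o(\|F'-F\|)$, where $\nabla_1$ is the gradient in the first argument. Thus $\Omega$ is differentiable and
$$\nabla\Omega(F)=-\nabla_1L(F,A(F)). \tag{6}$$
It follows that $\Omega$ is $C^2$ and unique up to a constant.

**Step 2: symmetry.** Let $K(q,z)$ be the matrix with entries $\partial^2\tilde\ell/\partial q_i\partial z_j$, and let $Q(z)=\nabla^2\Lambda(z)$. Take $\mathcal X=\{1,2\}$ with masses $P_1,P_2$. Take $m=1$, with nonzero feature values $h_1,h_2$. Differentiating (5) gives
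$$\frac{\partial A}{\partial F(i)}=P_ih_iV^{-1},\qquad V=\sum_{i=1}^2P_ih_i^2\,Q(h_iA)+\lambda I.$$
Write $K_i=K(F(i),h_iA(F))$. By (6), the two off-diagonal blocks of the Hessian of $\Omega$ are $-P_1P_2h_1h_2K_1V^{-1}$ and $-P_1P_2h_1h_2K_2V^{-1}$. They are transposes of each other, so
$$VK_1=K_2^\top V. \tag{7}$$

**Step 3: choice of the instance.** Fix $q\in\Delta^\circ$, $z\in\mathbb R^{k-1}$ and $t\ne0$. For small $\epsilon>0$, take $(P_1,P_2)=(\epsilon,1-\epsilon)$, $(h_1,h_2)=(1/\epsilon,t/\epsilon)$, and
$$F(1)=q,\qquad F(2)=S(tz)+\frac{\epsilon\,(\lambda\epsilon z-q+S(z))}{(1-\epsilon)t}\in\Delta^\circ .$$
Then $A=\epsilon z$ solves (5). As $\epsilon\to0$, we have $F(2)\to S(tz)$ and $\epsilon^2V\to t^2Q(tz)$. So (7) yields
$$Q(tz)\,K(q,z)=K(S(tz),tz)^\top Q(tz). \tag{8}$$

Letting $t\to0$ gives $K(q,z)=Q(0)^{-1}K(S(0),0)^\top Q(0)$. Hence $K$ is a constant matrix. With $t=1$, (8) now says that $Q(z)K=K^\top Q(z)$ for every $z$.

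We have $Q(z)=\mathrm{diag}(w)-ww^\top$ with $w=S(z)$. The second derivative of this matrix in $w$ along a direction $y$ is $-2yy^\top$. Therefore the matrices $Q(z)$ span all symmetric matrices, and $YK=K^\top Y$ for every symmetric $Y$. Taking $Y=I$ shows that $K$ is symmetric. It then commutes with all symmetric matrices, so $K=-cI$ for a scalar $c$.

Integrating gives $\tilde\ell(q,z)=-c\langle q,z\rangle+u(q)+\tilde v(z)$. This is the stated form.

**Step 4: the sign and the regularizer.** Equation (6) is linear in $(\ell,\Omega)$. By sufficiency and Step 1, it holds for the pair $(\mathrm{ce},-H_w)$. Hence $\Omega=-cH_w-\mathbb E\,u(F)$ up to a constant, and (2) equals $cR(F)$ plus a term independent of $F$. When $h_w\not\equiv0$, the function $R$ vanishes at $F^\star$ and is positive somewhere. This forces $c\ge0$.

Finally, for forward KL and forward CE, direct differentiation gives $K(q,z)=-Q(S^{-1}(q))^{-1}Q(z)$. This is not constant. ∎

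### B.3 Proof of Theorem 2

**Proof sketch.** A wrong hypothesis survives only if every neuron is uncorrelated with its error. After stratifying by order of vanishing, the hypotheses in a set of diameter $r$ survive one neuron on a set of measure $O(r)$. They survive $m$ neurons on a set of measure $O(r^m)$. We then sum over a fine cover.

**Lemma 1.** *Let $\mathcal T$ be a metric space of Hausdorff dimension less than $m$. For each $t\in\mathcal T$, let $G_t:\mathbb R^b\to\mathbb R^{b'}$ be real-analytic and not identically zero. Suppose that for every multi-index $\alpha$ and compact cube $U$, the map $t\mapsto\partial^\alpha G_t|_U$ is Lipschitz in the supremum norm. Then for almost every $(\omega_1,\dots,\omega_m)$, no $t\in\mathcal T$ satisfies $G_t(\omega_1)=\dots=G_t(\omega_m)=0$.*

*Proof.* Suppose $G_t(\omega)=0$. Choose a coordinate $G_{t,i}$ that is not identically zero. By analyticity, it has a nonzero derivative at $\omega$. A nonzero derivative of least order has order at least one. So there are $\alpha$ and $l$ with
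$$\partial^\alpha G_{t,i}(\omega)=0,\qquad\partial_l\partial^\alpha G_{t,i}(\omega)\ne0.$$
By continuity, there are a cube $U\ni\omega$ with rational vertices and an integer $\nu\ge1$ such that
$$|\partial_l\partial^\alpha G_{t,i}|\ge1/\nu\quad\text{on }U. \tag{9}$$
Call $(i,\alpha,l,U,\nu)$ a *type*. There are countably many types.

Fix one type $(i_j,\alpha_j,l_j,U_j,\nu_j)$ for each $j\le m$, and put $f_{t,j}=\partial^{\alpha_j}G_{t,i_j}$. Let $\mathcal T'$ be the set of $t$ that satisfy (9) for all $m$ types. Define
$$E=\Big\{(\omega_j)\in\prod_jU_j:\ \text{some }t\in\mathcal T'\text{ has }f_{t,j}(\omega_j)=0\text{ for all }j\Big\}.$$
Every exceptional tuple lies in one of these countably many sets. It therefore suffices to show that $E$ is null.

Given $\epsilon>0$, cover $\mathcal T'$ by countably many balls with centers $t_e\in\mathcal T'$ and radii $r_e$, such that $\sum_er_e^m<\epsilon$. Let $L_0$ be a common Lipschitz constant of the maps $t\mapsto f_{t,j}|_{U_j}$. If $t$ lies in ball $e$ and $f_{t,j}(\omega_j)=0$ with $\omega_j\in U_j$, then $|f_{t_e,j}(\omega_j)|\le L_0r_e$.

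By (9), $f_{t_e,j}$ is monotone on each segment of $U_j$ parallel to axis $l_j$, with slope at least $1/\nu_j$ in absolute value. The set $\{|f_{t_e,j}|\le L_0r_e\}$ meets each such segment in length at most $2\nu_jL_0r_e$. By Fubini's theorem, its volume in $U_j$ is at most $L_1r_e$, where $L_1$ depends only on $L_0$ and the fixed types.

Hence $E$ has outer measure at most $\sum_e(L_1r_e)^m\le L_1^m\epsilon$. Let $\epsilon\to0$. ∎

For $g\in L^1(\mathcal P)$, write $G_g(\omega)=\mathbb E[g(x)\phi_\omega(x)]$. The columns of $\mu(g)$ are the vectors $G_g(\omega_j)/\sqrt m$.

**Lemma 2.** *Let the teacher be analytic. If $g\ne0$, then $G_g$ is analytic and not identically zero. If $\mathcal G\subset L^1(\mathcal P)$ has dimension less than $m$, then for almost every $W$ we have $\mu(g)\ne0$ for all nonzero $g\in\mathcal G$.*

*Proof.* Since $\mathcal X$ is bounded, the values $\langle\omega,(x,1)\rangle$ stay in a compact interval when $\omega$ stays in a compact set. The activation extends holomorphically to a neighborhood of that interval. So $G_g$ is analytic and can be differentiated under the expectation. In particular, $\sup_U\|\partial^\alpha G_g\|\le C_{\alpha,U}\|g\|_{L^1}$. Since $G_g$ is linear in $g$, this is the Lipschitz condition of Lemma 1.

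Suppose $G_g\equiv0$. Differentiate in the first $p$ coordinates at $\omega=(0,b)$. This gives $a^{(|\alpha|)}(b)\,\mathbb E[g(x)x^\alpha]=0$ for all $\alpha$ and $b$. No derivative of $a$ vanishes identically, so all moments of $g\,d\mathcal P$ vanish. By the Weierstrass approximation theorem, $g=0$.

The last claim follows by applying Lemma 1 to $\mathcal G\setminus\{0\}$. ∎

*Proof of Theorem 2.* Apply Lemma 2 to $\mathcal G=\{F-F^\star:F\in\mathcal F\}$ and use Proposition 1. The exceptional set does not involve $\lambda$.

For the uniform statement, take $\mathcal G=\{F-F':F,F'\in\mathcal F\}$. Under (1), this set has $\epsilon$-nets of size $(2C_0/\epsilon)^{2d}$. So its dimension is at most $2d$. ∎

### B.4 Proof of Theorem 3

We use the fact that a nonzero analytic function on a Euclidean space vanishes only on a null set.

**(a)** The map $\theta\mapsto\mu(F_\theta)\in\mathbb R^m$ is analytic. Its Jacobian therefore attains its maximal rank on an open set of full measure. That rank is at most $m<d$. By the constant rank theorem, the fiber through any point of this set contains a curve. Distinct $\theta$ give distinct models. By Proposition 1, all models in one fiber produce the same teacher.

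**(b)** Choose $\psi:\mathcal X\to\mathbb R^{d+1}$ with linearly independent coordinates and $\|\psi\|\le1/4$. Take the class $\{\frac12+\langle\theta,\psi\rangle:\|\theta\|=1\}$, which has dimension $d$.

When $m=d$, the linear map $\theta\mapsto\mu(\langle\theta,\psi\rangle)$ has a unit vector $v$ in its kernel. The unit vectors $\theta$ and $\theta-2\langle\theta,v\rangle v$ then give the same teacher. They differ unless $\theta\perp v$.

**(c)** Equation (5) is analytic in $(A,W)$, and its Jacobian in $A$ is invertible. So $A_w$ is an analytic function of $W$.

Put $z^\star=\langle\theta^\star,h_s\rangle$, $z_w=A_wh_w$ and $g_1=\sigma'(z^\star)z^\star$. Differentiate each objective at $\theta^\star$ in the direction $\theta^\star$. The results are
$$\underbrace{\mathbb E[(F^\star-F_w)z^\star]}_{\text{forward KL and CE}},\qquad\underbrace{\mathbb E[g_1(z^\star-z_w)]}_{\text{reverse KL}},\qquad\underbrace{-\mathbb E[g_1z_w]}_{\text{reverse CE}}.$$
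Each is analytic in $W$. It suffices to find, for each, one $W$ at which it is nonzero.

Let $a(b_0)=0$, and set every $\omega_j=(0,b_0)$. Then $z_w=0$ and $F_w=1/2$. Since $z^\star\ne0$, the first two expressions are positive.

For the third, let $g_2=F^\star-\frac12$. By Lemma 2, some $\omega_1$ satisfies $G_{g_1}(\omega_1)G_{g_2}(\omega_1)\ne0$. Keep the other neurons equal to $(0,b_0)$. By (5), the first entry $A_1$ of the head is nonzero. Hence $\mathbb E[g_1z_w]=A_1G_{g_1}(\omega_1)/\sqrt m\ne0$. ∎

### B.5 Proof of Corollary 1

As in B.4, the head $A_w$ is analytic in $W$. Permuting the neurons permutes its entries. So if one entry vanished identically, all would. Then (5) would give $G_{F^\star-1/2}\equiv0$, contradicting Lemma 2.

Thus, for almost every $W$, all entries of $A_w$ are nonzero, and the affine forms $\langle\omega_j,(x,1)\rangle$ are nonconstant and pairwise distinct up to sign. Fix such a $W$ for which Theorem 2 also holds. Let $z_w=A_wh_w$, viewed as a function on $\mathbb R^p$.

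A tanh network $z'$ of width $m$ has $m(p+2)$ parameters. Apply Lemma 1 to the functions $x\mapsto z'(x)-z_w(x)$ that are not identically zero, indexed by parameters in a bounded set. Take a countable union of bounded sets, and recall that $\mathcal P$ has a density. It follows that, almost surely, any $z'$ that matches the $m(p+2)+1$ observed logits equals $z_w$ on $\mathbb R^p$.

Sussmann (1992) shows that $1,\tanh f_1,\dots,\tanh f_r$ are linearly independent whenever the $f_i$ are nonconstant affine functions that are distinct up to sign. So each $\omega_j$ occurs, up to sign, among the $m$ neurons of $z'$. Those neurons are therefore a signed permutation of $W$.

Signed permutations do not change $H_w$. The student thus obtains both $F_w$ and $H_w$ by interpolating the labels, and Theorem 2 applies. ∎

### B.6 Proof of Theorem 4

We may assume $\|h_w\|\le1$. This holds in (a). In (b) and (c), dividing $h_w$ by a constant $b\ge1$ and $\lambda$ by $b^2$ leaves the teacher and $\hat R$ unchanged, and preserves the gradient condition on $\hat A$. We assume the usual measurability of suprema.

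Write $\hat\mu(F)=\hat{\mathbb E}[Fh_w^\top]$, $D(F)=\nabla_A\hat J(F,\hat A)$ and $\zeta=\sqrt{\log(2/\delta)/N}$. Note that
$$D(F)=D(F^\star)-\hat\mu(F-F^\star). \tag{10}$$

**Lemma 3.** *If $\|h_w\|\le1$ and $n\ge N$, then $\|D(F^\star)\|\le C\zeta/\lambda$ with probability at least $1-\delta/4$.*

*Proof.* Consider the teacher's empirical gradient at $A_w$, and also $\nabla_A\hat J(F^\star,A_w)$. By (5), each is a centered average of at least $N$ independent matrices of norm at most $\sqrt2$. Each therefore has expected norm at most $\sqrt{2/N}$. By McDiarmid's inequality, both norms are at most $C\zeta$ with the stated probability.

The teacher's empirical objective is $\lambda$-strongly convex. So $\|\hat A-A_w\|\le(C\zeta+N^{-1/2})/\lambda$. The map $\nabla_A\hat J(F^\star,\cdot)$ is 2-Lipschitz, which gives the claim. ∎

**Lemma 4.** *Assume (1) and $n\ge Nd\log(C_0n)$. For any $h_w$ with $\|h_w\|\le1$, with probability at least $1-\delta/2$,*
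$$\|\mu(\hat F-F^\star)\|\le C\lambda^{-3/2}(\zeta+\eta).$$

*Proof.* Let $U$ be the supremum of $\|\hat\mu(F)-\mu(F)\|$ over $\mathcal F\cup\{F^\star\}$. Symmetrize, condition on the inputs, and pass to a $1/n$-net in the empirical $L^1$ norm.

For a fixed $F$, the norm of the Rademacher average has mean at most $n^{-1/2}$. By bounded differences, it is sub-Gaussian about its mean with variance proxy $1/n$. The net has at most $(C_0n)^d+1$ elements. So $\mathbb EU\le C\sqrt{d\log(C_0n)/n}\le C/\sqrt N$. McDiarmid's inequality then gives $U\le C\zeta$ with probability at least $1-\delta/4$.

Since $\hat J(F,\cdot)$ is $\lambda$-strongly convex and 2-smooth,
$$\tfrac14\|D(F)\|^2\le\hat R(F)\le\tfrac1{2\lambda}\|D(F)\|^2 .$$
Choose $F^\circ\in\mathcal F$ with $\|F^\circ-F^\star\|_{L^1}\le\eta+\zeta$. Near-optimality of $\hat F$ and (10) give
$$\|D(\hat F)\|\le\sqrt{2/\lambda}\,\|D(F^\circ)\|+2/\sqrt N,\qquad\|D(F^\circ)\|\le\|D(F^\star)\|+2U+\eta+\zeta.$$
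By (10) again, $\|\mu(\hat F-F^\star)\|\le2U+\|D(\hat F)\|+\|D(F^\star)\|$. Now apply Lemma 3. ∎

**(a)** Take a $1/N$-net of $\mathcal F$ in $L^1(\mathcal P)$. For a net element $F$, put $g=F-F^\star$. Each neuron satisfies $\|G_g(\omega_j)\|\ge\mathrm{edge}_\beta(g)$ with probability at least $\beta$. By the Chernoff bound, at least $\beta m/2$ neurons do so, except with probability $e^{-\beta m/8}$.

By a union bound, with probability at least $1-\delta/2$, every net element satisfies $\|\mu(g)\|\ge\sqrt{\beta/2}\,\mathrm{edge}_\beta(g)$. Both $\|\mu(g)\|$ and $\mathrm{edge}_\beta(g)$ are 1-Lipschitz in $L^1$. Hence
$$\mathrm{edge}_\beta(\hat F-F^\star)\le\sqrt{2/\beta}\,\big(\|\mu(\hat F-F^\star)\|+1/N\big)+1/N.$$
Lemma 4 completes the proof.

**(b)** By (1), the closure of $\mathcal F$ in $L^1(\mathcal P)$ is compact and has dimension at most $d$. By Lemma 2, for almost every $W$, the continuous function $\|\mu(F-F^\star)\|$ vanishes on this closure only at $F^\star$. It is therefore bounded away from zero outside each neighborhood of $F^\star$. Apply Lemma 4 with $\eta=0$.

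**(c)** Write $F_\theta=S(\theta h_s)$ and $F^\star=F_{\theta^\star}$. The derivative of $\theta\mapsto\mu(F_\theta)$ at $\theta^\star$ sends $v$ to $\mu(g_v)$, where $g_v=\nabla^2\Lambda(\theta^\star h_s)\,vh_s$.

The functions $g_v$ form a $d$-dimensional space, and $g_v\ne0$ when $v\ne0$. By Lemma 2, the derivative is injective for almost every $W$. Hence there is $c_W>0$ with
$$\|\mu(F_\theta-F^\star)\|\ge c_W\|\theta-\theta^\star\|$$
near $\theta^\star$. By compactness and Theorem 2, this holds on all of $\Theta$ after decreasing $c_W$.

Lemma 4 now gives $\|\hat\theta-\theta^\star\|=O_P(N^{-1/2})$. Finally, $\mathrm{KL}(F^\star,F_\theta)\le\frac12\mathbb E\|(\theta-\theta^\star)h_s\|^2$, because $\nabla^2\Lambda\preceq I$. ∎

### B.7 Proof of Theorem 5

**Proof sketch.** The vector $Mh_w(x)$ is a very noisy but unbiased estimate of $x$. We correlate it only with the student's current error. The resulting noise is proportional to that error, so each round halves the error bound.

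We use four standard facts (Vershynin, 2018).

- A centered $L$-Lipschitz function of a standard Gaussian vector has $\psi_2$-norm at most $CL$.
- $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.
- An average of $m$ independent variables of $\psi_1$-norm at most $K$ deviates from its mean by more than $t\le K$ with probability at most $2e^{-mt^2/(CK^2)}$.
- An $s\times m$ standard Gaussian matrix has operator norm at most $\sqrt s+\sqrt m+t$ with probability at least $1-2e^{-t^2/C}$.

Taking traces in (3) gives $\kappa\le1/4$ and $\Gamma\ge1$. Also $c_a\le1$. Define
$$\|y\|_{(s)}=\max\{\langle u,y\rangle:\ \|u\|=1,\ u\text{ is }s\text{-sparse}\}.$$

**Step 1: the unlabeled sample.** For $\|\theta\|\le B$ and $\|u\|\le1$, the function $\sigma'(\langle\theta,x\rangle)\langle u,x\rangle^2$ takes values in $[0,p]$. It is $Cp^{3/2}$-Lipschitz in $(\theta,u)$. Apply Hoeffding's inequality on a net of mesh $\kappa/(Cp^{3/2})$. By the choice of $n$, with probability at least $1-\delta/4$, the empirical and population means differ by at most $\kappa/2$, uniformly in $(\theta,u)$. Using $\theta=0$ for the first bound, we obtain
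$$\hat{\mathbb E}[xx^\top]\preceq2\Gamma I,\qquad\hat{\mathbb E}[\sigma'(\langle\theta,x\rangle)xx^\top]\succeq\tfrac\kappa2I\quad\text{for all }\|\theta\|\le B. \tag{11}$$

**Step 2: the neurons.** Condition on an unlabeled sample that satisfies (11). We claim that with probability at least $1-\delta/2$ over $W$,
$$\|My\|_{(s)}\le\frac{3\sqrt p}{c_a}\|y\|\quad\text{for all }y\in\mathbb R^m, \tag{12}$$
and, for all $s$-sparse $\theta$ with $\|\theta\|\le B$,
$$\big\|\hat{\mathbb E}[(F_\theta-F^\star)(x-Mh_w(x))]\big\|_{(s)}\le\frac\kappa{64}\|\theta-\theta^\star\|. \tag{13}$$

Write $\omega_j=\xi_j/\sqrt p$, where $\xi_j$ is standard Gaussian. Each $s$-row submatrix of $[\xi_1\cdots\xi_m]$ has operator norm at most $3\sqrt m$, except with probability $2e^{-m/C}$. A union bound over at most $p^s$ row sets proves (12).

For (13), write $\theta=\theta^\star+rv$, where $0<r\le2B$ and $v$ is a $2s$-sparse unit vector. Put
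$$g(x)=\frac{F_{\theta^\star+rv}(x)-F^\star(x)}r=\langle v,x\rangle\int_0^1\sigma'(\langle\theta^\star+trv,x\rangle)\,dt.$$
Then $|g|\le|\langle v,x\rangle|/4$, so $\hat{\mathbb E}g^2\le\Gamma/8$. For a fixed $s$-sparse unit vector $u$,
$$\langle u,\hat{\mathbb E}[gMh_w]\rangle=\frac1{c_am}\sum_{j=1}^m\langle u,\xi_j\rangle\,\varphi(\xi_j),\qquad\varphi(\xi)=\sqrt p\ \hat{\mathbb E}\big[g(x)\,a(\langle\xi,x\rangle/\sqrt p)\big].$$

Since $\|x\|=\sqrt p$, we have $\mathbb E_\xi[\xi\,a(\langle\xi,x\rangle/\sqrt p)]=c_ax/\sqrt p$. So the displayed average has mean $\langle u,\hat{\mathbb E}[gx]\rangle$.

The function $\varphi$ is odd, hence centered. By Cauchy–Schwarz and (11), it is Lipschitz with constant $\sqrt{\Gamma/8}\cdot\sqrt{2\Gamma}=\Gamma/2$. Thus $\langle u,\xi\rangle\varphi(\xi)/c_a$ has $\psi_1$-norm at most $C\Gamma/c_a$. Consequently,
$$Z(u,r,v)=\langle u,\hat{\mathbb E}[g\,(x-Mh_w)]\rangle$$
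satisfies $|Z|\le\kappa/128$, except with probability $2\exp(-m(c_a\kappa/\Gamma)^2/C)$.

It remains to make this uniform. On the event (12), $\|x-Mh_w(x)\|_{(s)}\le4\sqrt p/c_a$. Moreover $|g|\le\sqrt p$, and $g$ is $\sqrt p$-Lipschitz in $v$ and $p$-Lipschitz in $r$. For fixed supports of $u$ and $v$, the function $Z$ is therefore $(4p^{3/2}/c_a)$-Lipschitz in each argument.

Take nets of mesh $c_a\kappa/(Cp^{3/2})$ for all choices of supports. The logarithm of their total size is at most $Cs\log(pB/(c_a\kappa))$. A union bound and the choice of $m$ give $|Z|\le\kappa/64$ everywhere. This proves (13).

**Step 3: the teacher's sample.** Lemma 3 holds for each fixed $W$. Intersect its event with those of Steps 1 and 2. The intersection has probability at least $1-\delta$. On it, (12) and the choice of $N$ give
$$\|MD(F^\star)\|_{(s)}\le\kappa\epsilon/64. \tag{14}$$

**Step 4: contraction.** Every iterate is $s$-sparse and has norm at most $B$. We show by induction that $\|\theta_t-\theta^\star\|\le\rho_t$. This holds at $t=0$.

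Let $t<T$, so that $\rho_t>\epsilon$. Let $f$ be the smooth part of (4). By (10),
$$\nabla f(\theta^\star)=\hat{\mathbb E}[(F^\star-F_{\theta_t})(x-Mh_w)]-MD(F^\star).$$
By (13) and (14), $\|\nabla f(\theta^\star)\|_{(s)}\le\kappa\rho_t/32=\tau_t\sqrt s$.

Let $\theta^\star+y$ be the exact solution of (4). Split the coordinates of $y$ into blocks of size $s$, in order of decreasing magnitude. The Euclidean norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence
$$|\langle\nabla f(\theta^\star),y\rangle|\le\tau_t\big(\sqrt s\,\|y\|+\|y\|_1\big).$$

First-order optimality and the sparsity of $\theta^\star$ give
$$\langle\nabla f(\theta^\star+y),y\rangle\le\tau_t\big(\|\theta^\star\|_1-\|\theta^\star+y\|_1\big)\le\tau_t\big(2\sqrt s\,\|y\|-\|y\|_1\big).$$

By (11), $f$ is $\kappa/2$-strongly convex on the ball. Combining the last two displays yields $\frac\kappa2\|y\|^2\le3\tau_t\sqrt s\,\|y\|$. So $\|y\|\le3\rho_t/16$, and the computed point is within $\rho_t/4$ of $\theta^\star$.

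Thresholding moves this point to a nearest $s$-sparse vector. Since $\theta^\star$ is $s$-sparse, the point moves by at most $\rho_t/4$. Therefore $\|\theta_{t+1}-\theta^\star\|\le\rho_t/2=\rho_{t+1}$. Finally, $\rho_T\le\epsilon$. ∎

### B.8 Proof of Corollary 2

For a unit vector $u$, we have $\mathbb E\langle u,x\rangle^2=1$ and $\mathbb E\langle u,x\rangle^4\le3$. For $\|\theta\|\le B$, Chebyshev's inequality gives $\Pr(|\langle\theta,x\rangle|>4B)\le1/16$. By Cauchy–Schwarz,
$$\mathbb E[\sigma'(\langle\theta,x\rangle)\langle u,x\rangle^2]\ge\sigma'(4B)\,(1-\sqrt3/4)\ge\sigma'(4B)/2.$$

Let $\Pi$ be the orthogonal projection onto the span of $\omega_1,\dots,\omega_m$. The teacher's prediction depends only on $\Pi x$. The reflection $x\mapsto x'=2\Pi x-x$ preserves both $\mathcal P$ and $\Pi x$. Since $1-\sigma(z)=\sigma(-z)$ and $\sigma$ is $1/4$-Lipschitz,
$$|F^\star(x)+F^\star(x')-1|\le\tfrac12|\langle\theta^\star,\Pi x\rangle|.$$
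Hence $|\mathbb E[F^\star\mid\Pi x]-\frac12|\le\frac14|\langle\theta^\star,\Pi x\rangle|$. Any classifier based on $\Pi x$ therefore has accuracy at most $\frac12+\frac14\|\Pi\theta^\star\|$. By rotation invariance, $\mathbb E_W\|\Pi\theta^\star\|^2\le B^2m/p$. This proves the bound for the teacher.

The student's excess classification error is at most $2\|F_{\theta_T}-F^\star\|_{L^1}\le\frac12\|\theta_T-\theta^\star\|\le\epsilon/2$. ∎
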